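\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}
\def\cA{\mathcal{A}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Mixing times and a phase transition for the clustering dynamics of Gibbs-type populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
The P\'olya urn of a Gibbs-type prior defines a stationary Moran population of size $n$, which is also the random scan Gibbs sampler for the prior partition. We determine how long this population takes to forget its clustering, for every Gibbs-type prior with index $\alpha\in(0,1)$. The mixing time from a warm start has growth exponent $\max\{2,1+\alpha D\}$, where $D$ is the R\'enyi dimension of order $-1$ of the law of the $\alpha$-diversity. It is of exact order $n^{2}$ whenever $D<1/\alpha$, and every exponent in $[2,\infty]$ occurs. For normalised generalised gamma priors we show that order $n^{2}$ steps suffice from every initial state, and that the relaxation time is a constant multiple of $n^{2}$ up to an error of at most $n$.
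\end{minipage}
\end{center}

\section{Introduction}

A discrete nonparametric prior clusters a sample through its ties. Among such priors, those of Gibbs type (Gnedin and Pitman, 2006; De Blasi et al., 2015) combine a simple predictive rule with much freedom in modelling the number $K_{n}$ of clusters in $n$ observations. When the index $\alpha$ lies in $(0,1)$, the ratio $K_{n}/n^{\alpha}$ converges to a random variable $S$, the $\alpha$-diversity, whose law can be chosen at will and identifies the prior. Pitman--Yor and normalised generalised gamma processes (Lijoi et al., 2007) correspond to particular choices.

The predictive rule also makes the clustering evolve in time: one deletes an observation at random and redraws it given the others. The resulting chain is a population model of Moran type, and has been used to build dependent priors by Ruggiero and Walker (2009) and Ruggiero et al.\ (2013). It is also the usual marginal Gibbs sampler for a mixture model, run without the likelihood. On either reading, a basic question is how many steps it takes to forget its initial clustering, and how this depends on the prior.

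Ruggiero and Sordello (2018) approached the clustering dynamics of generalised gamma populations through $K_{n}$, following Ruggiero (2014). Since $K_{n}$ is not Markov, they replaced the number of singletons by $\alpha K_{n}$. They showed that the birth-and-death chain so obtained has a diffusion limit on the time scale $n^{1+\alpha}$. That limit has no stationary law, although the population has one. This leaves open the time scale of the population itself, and what a one-dimensional description can say about it.

In this paper we answer these questions for the exact chain and all Gibbs-type priors with $\alpha\in(0,1)$. Let $\gamma$ be the law of $S$. Its R\'enyi dimension $D$ of order $-1$ is, roughly, the number such that $\sum_{I}1/\gamma(I)\approx r^{-2D}$ when the bulk of $\gamma$ is divided into intervals $I$ of length $r$. Theorem \ref{thm:main} shows that the mixing time from a warm start has growth exponent
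\[
\max\{2,\,1+\alpha D\},
\]
and that it is of exact order $n^{2}$ when $D<1/\alpha$. The two terms reflect two mechanisms. Rearranging the groups while their number is fixed takes at most order $n^{2}$ steps, whatever the prior. Moving $K_{n}$ through the values that the prior disfavours takes about $n^{1+\alpha D}$ steps. A positive continuous density has $D=1$, which recovers the scale $n^{1+\alpha}$, but as the faster of the two. The one-dimensional mechanism governs the population only beyond the threshold $D=1/\alpha$. For generalised gamma priors, Theorem \ref{thm:ngg} adds bounds which are uniform in the initial state, and sharp asymptotics for the relaxation time.

The closest earlier results concern cases that can be diagonalised. See Khare and Zhou (2009) for finite Dirichlet priors, Petrov (2009) and Fulman (2009) for chains on Pitman--Yor partitions, and Feng et al.\ (2011) for functional inequalities for Petrov's limiting diffusion. These use the fact that the weight of an existing group in the urn does not depend on $K_{n}$, which fails for the other Gibbs-type priors, and for those we know of no earlier mixing bounds. In the Pitman--Yor case the diversity of the limiting process is H\"older continuous of every order below $\alpha/2$ (Forman et al., 2022, 2023). The same relation between diversity and time underlies our multiscale argument.

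We borrow several general tools. Conditioning on one individual at a time goes back to the martingale method of Lu and Yau (1993), and to the local-to-global arguments of Kaufman and Oppenheim (2020) and Alev and Lau (2020). The separate treatment of moves within and between the levels of $K_{n}$ is in the spirit of Jerrum et al.\ (2004). A comparison of adjacent levels alone does not give the threshold. The main step here is to compare levels at all distances, each through a subsample too small to tell them apart.

\section{Preliminaries on Gibbs-type priors}

Fix $\alpha\in(0,1)$. Let $P=\sum_{i}w_{i}\delta_{\xi_{i}}$ be a random probability measure whose atoms are drawn independently of the weights, and of each other, from a nonatomic law $P_{0}$. Given $P$, let $X_{1},X_{2},\ldots$ be independent with law $P$. For a finite set $A$ of indices, let $\Pi_{A}$ be the partition of $A$ into groups of equal values. Write $[n]=\{1,\ldots,n\}$, $\Pi_{n}=\Pi_{[n]}$, $|\pi|$ for the number of groups of $\pi$, and $K_{n}=|\Pi_{n}|$. The prior is of Gibbs type if
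\begin{equation}\label{eppf}
\P(\Pi_{n}=\pi)=V_{n,k}\prod_{a=1}^{k}(1-\alpha)_{n_{a}-1}
\end{equation}
whenever $\pi$ has group sizes $n_{1},\ldots,n_{k}$. Here $(x)_{i}$ is the rising factorial. Given $\Pi_{n}=\pi$, individual $n+1$ founds a group with probability $g_{0}(n,k)$ and joins group $a$ with probability $(n_{a}-\alpha)g_{1}(n,k)$, where
\begin{equation}\label{urn}
g_{0}(n,k)=\frac{V_{n+1,k+1}}{V_{n,k}},\qquad g_{1}(n,k)=\frac{V_{n+1,k}}{V_{n,k}},\qquad g_{0}+(n-\alpha k)g_{1}=1.
\end{equation}

We exclude priors under which $P$ can be a point mass, and use the following facts from Pitman (2003) and Gnedin and Pitman (2006). The limit $S=\lim K_{n}/n^{\alpha}$ exists almost surely in $(0,\infty)$. Its law $\gamma$ determines the weights $V_{n,k}$, which are positive, and every law on $(0,\infty)$ arises. The frequency $P\{X_{1}\}$ has a positive density on $(0,1)$.

The Pitman--Yor prior has $g_{0}(n,k)=(\theta+\alpha k)/(\theta+n)$, and we denote its law by $\P^{\theta}$. For $\theta=0$ one has $V_{n,k}=\alpha^{k-1}(k-1)!/(n-1)!$. Hence $\P^{0}(K_{n}=k)$ is $n/(\alpha k)$ times the probability that $k$ independent variables with generating function $1-(1-z)^{\alpha}$ sum to $n$. By the local limit theorem for stable laws (Gnedenko and Kolmogorov, 1954, \S50), the latter is $k^{-1/\alpha}\{f_{\alpha}(nk^{-1/\alpha})+o(1)\}$, where $f_{\alpha}$ is the positive stable density. Thus, for large $n$,
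\begin{equation}\label{llt}
cn^{-\alpha}\le\P^{0}(K_{n}=k)\le Cn^{-\alpha}
\end{equation}
as long as $k/n^{\alpha}$ stays in a compact subset of $(0,\infty)$. Throughout, $c$ and $C$ are positive constants which may change from line to line and never depend on the sample size.

The law $\P_{n,k}$ of $\Pi_{n}$ given $K_{n}=k$ is the same for all these priors. We write $\P_{k},\E_{k},\Var_{k}$ when $n$ is understood. For $1\le j\le m$ and $n\ge m$ define
\[
\cS_{m,j}(m,k)=\mathbf 1\{k=j\},\qquad \cS_{m,j}(n+1,k)=(n-\alpha k)\cS_{m,j}(n,k)+\cS_{m,j}(n,k-1).
\]
These numbers are positive for $j\le k\le j+n-m$ and vanish otherwise. Under $\P_{n,k}$, the partitions $\Pi_{m}$, $m\le n$, again satisfy \eqref{eppf}, with
\begin{equation}\label{bridge}
V_{m,j}=\cS_{m,j}(n,k)/\cS_{1,1}(n,k).
\end{equation}
They therefore follow an urn of the form \eqref{urn}, defined at the states where $V_{m,j}>0$. The reversed sequence $K_{n},K_{n-1},\ldots$ is Markov, with steps $0$ or $-1$ and transitions that do not depend on the prior. Two copies cannot cross without meeting, so the law of $K_{m}$ under $\P_{n,k}$ is stochastically increasing in $k$.

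We need two elementary lemmas. The first describes two successive draws from an urn.

\begin{lemma}\label{lem:two}
Consider a law of the form \eqref{eppf} for at least $m+2$ individuals, and condition on a value of $\Pi_{m}$ with $j$ groups. Let $Y$ and $Y'$ be the groups of $\Pi_{m}$ joined by $m+1$ and $m+2$, with value $*$ if there is none. Assume $\P(Y\ne*)>0$ and put
\[
M=m-\alpha j,\qquad\lambda=g_{1}(m+1,j),\qquad\lambda'=g_{1}(m+1,j+1),
\]
with $\lambda'=\lambda$ if $\P(Y=*)=0$. Then $\lambda\le1/(M+1)$ and
\begin{equation}\label{interlace}
(1-\lambda)g_{1}(m,j)=\{1-g_{0}(m,j)\}\lambda+g_{0}(m,j)\lambda'.
\end{equation}
If $\lambda\le\lambda'$, then $\P(Y\ne*\mid Y')\ge M\lambda$, and $\E[\phi(Y)\phi(Y')]\le\lambda\,\E[\phi(Y)^{2}]$ whenever $\E\phi(Y)=0$.
\end{lemma}
\begin{proof}
The bound on $\lambda$ follows from \eqref{urn}. The pair $(Y,Y')$ is exchangeable, and for groups $a,b$ of $\Pi_{m}$,
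\[
\P(Y'=b\mid Y=a)=\lambda(n_{b}-\alpha+\mathbf 1\{a=b\}),\qquad\P(Y'=b\mid Y=*)=\lambda'(n_{b}-\alpha).
\]
The identity $\P(Y'=b)=\P(Y=b)$ gives \eqref{interlace}. Summing over $b$ shows that $\P(Y'\ne*\mid Y)$ is $(M+1)\lambda$ or $M\lambda'$. Finally, the operator $\phi\mapsto\E[\phi(Y')\mid Y]$ is self-adjoint. It multiplies by $\lambda$ the centred functions vanishing at $*$. If $\P(Y=*)>0$, its only other eigenvalue on centred functions is $(M+1)\lambda-M\lambda'\le\lambda$.
\end{proof}

The second lemma concerns the ratios
\[
\kappa_{m,j}(n,k)=\cS_{m,j}(n,k-1)/\cS_{m,j}(n,k),\qquad j\le k\le j+n-m.
\]
Related log-concavity properties of $\cS_{1,1}$ are in Goldschmidt et al.\ (2008).

\begin{lemma}\label{lem:ratio}
If $j<m$, then $\kappa_{m,j}(n,k)-\alpha k$ is nondecreasing in $k$.
\end{lemma}
\begin{proof}
Drop the subscripts and put $d(n,k)=\cS(n+1,k)/\cS(n,k)=n-\alpha k+\kappa(n,k)$. Suppose $d(n,\cdot)$ is nondecreasing, as is trivially true for $n=m$. With $q=\cS(n,k-1)/\cS(n+1,k)\in[0,1]$, the recursion gives
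\[
d(n+1,k)-1=n-\alpha k+q\,d(n,k-1),
\]
where the last term is absent for $k=j$. For $k\le j+n-m$ we have $n-\alpha k=(1-q)d(n,k)$. So $d(n+1,k)-1$ lies between $d(n,k-1)$ and $d(n,k)$, and equals $d(n,j)$ for $k=j$. For $k=j+n-m+1$ we have $q=1$ and $k\le n$, so $d(n+1,k)-1\ge d(n,k-1)$. Hence $d(n+1,\cdot)$ is nondecreasing.
\end{proof}

\section{The population model and its mixing time}

At each step of the population model, a uniformly chosen coordinate of $(X_{1},\ldots,X_{n})$ is redrawn from the urn \eqref{urn} given the other $n-1$, with new types drawn from $P_{0}$. The induced chain on partitions of $[n]$ has transition operator
\[
Qf=\frac1n\sum_{i=1}^{n}\E[f(\Pi_{n})\mid\Pi_{[n]\setminus\{i\}}].
\]
Let $\mu_{n}$ be the law of $\Pi_{n}$. As an average of projections in $L^{2}(\mu_{n})$, $Q$ is self-adjoint with spectrum in $[0,1]$. Its Dirichlet form and relaxation time are
\[
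\cE_{n}(f)=\langle f,f-Qf\rangle=\frac1n\sum_{i=1}^{n}\E\Var(f\mid\Pi_{[n]\setminus\{i\}}),\qquad\tau_{n}=\sup_{f\text{ nonconstant}}\frac{\Var f}{\cE_{n}(f)}.
\]
For a general prior we measure convergence from a warm start (Lov\'asz and Simonovits, 1993), which disregards regions of very small prior probability. For $0<\eps<1$ let
\[
T_{n}(\eps)=\min\big\{t:\ \|\nu Q^{t}-\mu_{n}\|_{\rm TV}\le\eps\text{ for all laws }\nu\le\mu_{n}/\eps\big\}.
\]
Thus after $T_{n}(\eps)$ steps the stationary population has forgotten, to within $\eps$, every initial event of probability at least $\eps$.

Call $f$ symmetric if it depends only on the group sizes. In that case $\cE_{n}(f)=\E\Var(f\mid\Pi_{n-1})$. The next result collects some simple bounds. Its first part is the usual application of a weak Poincar\'e inequality (R\"ockner and Wang, 2001).

\begin{proposition}\label{prop:basic}
Let $n\ge2$.
\begin{enumerate}
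\item[(i)] If $\Var f\le R\,\cE_{n}(f)+\eps^{3}/2$ for all $f$ with values in $[0,1]$, then $T_{n}(\eps)\le\lceil R/\eps^{3}\rceil$.
\item[(ii)] For nonconstant $f$ with values in $[0,1]$, $T_{n}(\eps)\ge(\Var f-\eps)/\cE_{n}(f)$.
\item[(iii)] For all $f$, $\E\Var(f\mid P)\le n\cE_{n}(f)$. The average $\bar f$ of $f$ over permutations of $[n]$ satisfies $\Var f\le\Var\bar f+n\cE_{n}(f)$ and $\cE_{n}(\bar f)\le\cE_{n}(f)$.
\item[(iv)] There is $c>0$, depending on the prior, such that $\tau_{n}\ge cn^{2}$, and $T_{n}(\eps)\ge cn^{2}$ for $\eps\le c$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For a set $B$ put $f=Q^{t}\mathbf 1_{B}$. The spectral theorem gives $\cE_{n}(f)\le1/(2t)$, so $\Var f\le\eps^{3}$ for $t\ge R/\eps^{3}$. By Cauchy--Schwarz, $|\nu(f)-\mu_{n}(f)|\le(\Var f/\eps)^{1/2}\le\eps$.

(ii) We may assume $\Var f>\eps$, so that $\mu_{n}(f)>\eps$ and $\nu=f\mu_{n}/\mu_{n}(f)\le\mu_{n}/\eps$. For $t=T_{n}(\eps)$ this gives $\eps\ge\Cov(f,Q^{t}f)\ge\Var f-t\cE_{n}(f)$.

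(iii) Apply the Efron--Stein inequality (Steele, 1986) given $P$. Conditioning on $P$ and $(X_{l})_{l\ne i}$ leaves no more mean conditional variance than conditioning on $\Pi_{[n]\setminus\{i\}}$, which gives the first claim. Now $\bar f$ is the projection of $f$ onto the random variables invariant under permutations of $X_{1},\ldots,X_{n}$, and $\E[f\mid P]$ is one of these. So $\E(f-\bar f)^{2}\le\E\Var(f\mid P)$. The last claim follows by convexity.

(iv) Let $f$ be the proportion of pairs that lie in the same group. One step changes $f$ by at most $2/n$, so $\cE_{n}(f)\le2/n^{2}$. Also $\Var f\ge\Var\E[f\mid P]=\Var(\sum w_{i}^{2})$. This is positive, because $\sum w_{i}^{2}<1$ almost surely while $P\{X_{1}\}$ can be arbitrarily close to $1$. Now use (ii).
\end{proof}

We now define the dimension which enters the main result. Let $B(s,r)=(s-r,s+r)$. Call $H=[s_{-},s_{+}]\subset(0,\infty)$ a \emph{bulk interval} if $\gamma(0,s_{-}]>0$ and $\gamma[s_{+},\infty)>0$. Put
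\begin{equation}\label{dim}
\Sigma_{H}(r)=\sup\sum_{i}\frac{1}{\gamma(B(s_{i},r))},\qquad
D=\sup_{H}\ \limsup_{r\downarrow0}\frac{\log\Sigma_{H}(r)}{2\log(1/r)}\in[0,\infty].
\end{equation}
The first supremum is over families of points $s_{i}\in H$ at mutual distance at least $r$, and the second is over bulk intervals. This is the upper R\'enyi dimension of order $-1$ of multifractal analysis (see Olsen, 1995), computed away from the tails of $\gamma$.

\section{Populations with a given number of groups}

This section studies the laws $\P_{n,k}$, which do not involve $\gamma$. We first show that the moves which preserve the number of groups relax the group sizes in order $n^{2}$ steps. The fluctuations not explained by $m$ individuals relax $m$ times faster. For symmetric $f$ write
\[
e_{k}=\E_{k}\Var_{k}(f\mid\Pi_{n-1}).
\]

\begin{proposition}\label{prop:poincare}
There is $C$, depending only on $\alpha$, such that for all $n\ge2$, $1\le k,m\le n$ and symmetric $f$,
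\[
\E_{k}\Var_{k}(f\mid\Pi_{m})\le C\,\frac{n^{2}}{m}\,e_{k}.
\]
\end{proposition}
\begin{proof}
We work under $\P_{n,k}$, with the urn weights given by \eqref{bridge}. The possible states are those with $\max\{1,k-n+m\}\le j\le\min\{m,k\}$.

We claim that $g_{1}(m,j)$ is nondecreasing in $j$. This holds for $m=n-1$, where only $j=k-1,k$ can be possible and $g_{1}(n-1,k-1)=0$. Suppose it holds for $m+1$, and that $(m,j)$ and $(m,j+1)$ are possible. Then so is $(m+1,j+1)$, and with $x=g_{1}(m+1,j+1)$ we have
\[
g_{1}(m,j)\le\frac{x}{1-x}\le g_{1}(m,j+1).
\]
Both inequalities follow from \eqref{interlace}, the first being trivial if $g_{1}(m,j)=0$. This proves the claim, so the hypothesis $\lambda\le\lambda'$ of Lemma \ref{lem:two} always holds.

Put $F_{m}=\E_{k}[f\mid\Pi_{m}]$, $\delta_{m}=\Var_{k}(F_{m+1}\mid\Pi_{m})$ and $M_{m}=m-\alpha K_{m}\ge(1-\alpha)m$. Fix $m\le n-2$ and condition on a value of $\Pi_{m}$ for which $\delta_{m}>0$. In the notation of Lemma \ref{lem:two}, write $F_{m+1}-F_{m}=\phi(Y)$. Since $f$ is symmetric, $\E[F_{m+2}-F_{m}\mid Y']=\phi(Y')$. Therefore
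\[
\E[(F_{m+2}-F_{m+1})\phi(Y')]=\delta_{m}-\E[\phi(Y)\phi(Y')]\ge(1-\lambda)\delta_{m},
\]
and Cauchy--Schwarz gives
\begin{equation}\label{cs}
(1-\lambda)^{2}\delta_{m}^{2}\le\E[M_{m+1}^{2}\delta_{m+1}]\;\E[\phi(Y')^{2}/M_{m+1}^{2}].
\end{equation}
Now $M_{m+1}\ge M$, and $M_{m+1}=M+1$ when $Y\ne*$, an event with probability at least $M\lambda$ given $Y'$. Using also $\lambda\le1/(M+1)$,
\[
\E\Big[\frac{M^{2}}{M_{m+1}^{2}}\,\Big|\,Y'\Big]\le1-\lambda\frac{M(2M+1)}{(M+1)^{2}}\le1-2\lambda+\frac{3}{(M+1)^{2}}\le(1-\lambda)^{2}\Big(1+\frac{3}{M^{2}}\Big).
\]
Substituting in \eqref{cs}, we find
\[
M_{m}^{2}\delta_{m}\le\Big(1+\frac{3}{(1-\alpha)^{2}m^{2}}\Big)\E_{k}[M_{m+1}^{2}\delta_{m+1}\mid\Pi_{m}],
\]
which also holds when $\delta_{m}=0$. The product of these factors over $m$ is finite, and $\E_{k}\delta_{n-1}=e_{k}$. Hence $\E_{k}\delta_{m}\le Cn^{2}m^{-2}e_{k}$. It remains to note that $\E_{k}\Var_{k}(f\mid\Pi_{m})=\sum_{i=m}^{n-1}\E_{k}\delta_{i}$.
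\end{proof}

Next we show that $m$ individuals reveal $K_{n}/n^{\alpha}$ to precision $m^{-\alpha/2}$, and no better.

\begin{proposition}\label{prop:sub}
Let $H\subset(0,\infty)$ be a compact interval. There are constants $c,C,x_{0},m_{0}$, depending on $\alpha$ and $H$, such that the following hold for $m\ge m_{0}$, $n\ge2m$, $s\in H$ and $x_{0}\le x\le m^{\alpha/4}$. Let $\cG$ be the set of partitions $\pi$ of $[m]$ with $\big||\pi|-sm^{\alpha}\big|\le xm^{\alpha/2}$, and let $J$ be the set of integers $k$ with $|k/n^{\alpha}-s|\le xm^{-\alpha/2}/2$.
\begin{enumerate}
\item[(i)] $\P_{k}(K_{m}\ge sm^{\alpha}+xm^{\alpha/2})\le e^{-cx^{2}}$ for $k\le sn^{\alpha}$, and $\P_{k}(K_{m}\le sm^{\alpha}-xm^{\alpha/2})\le e^{-cx^{2}}$ for $k\ge sn^{\alpha}$.
\item[(ii)] $|\kappa_{m,|\pi|}(n,k)-\alpha k|\le Cxm^{\alpha/2}$ for $\pi\in\cG$ and $k\in J$.
\item[(iii)] For $k,k'\in J$ we have $\P_{k}(\Pi_{m}\notin\cG)\le e^{-cx^{2}}\le1/2$, and for $\pi\in\cG$,
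\[
\P_{k}(\Pi_{m}=\pi)\le\exp\big\{Cxm^{\alpha/2}n^{-\alpha}|k-k'|+2e^{-cx^{2}}\big\}\,\P_{k'}(\Pi_{m}=\pi).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Run the Pitman--Yor urn from $K_{m}=j$, which makes sense for any $\theta>-\alpha j$. Put
\[
a_{i}=\prod_{l=m}^{i-1}\Big(1+\frac{\alpha}{\theta+l}\Big),\qquad Z_{i}=\frac{K_{i}+\theta/\alpha}{a_{i}},\qquad i\ge m.
\]
For $|\theta|\le m/2$ we have $a_{n}=(n/m)^{\alpha}\{1+O((1+|\theta|)/m)\}$. The sequence $Z_{i}$ is a martingale. Its increments are bounded by $1$ and have conditional variance at most $Z_{i}(1/a_{i}-1/a_{i+1})$. Summing these variances, and applying the inequality of Freedman (1975) to the martingale stopped when $|Z_{i}-Z_{m}|\ge y$, we get
\begin{equation}\label{freedman}
\Var Z_{n}\le Z_{m},\qquad\P^{\theta}(|Z_{n}-Z_{m}|\ge y)\le2\exp\Big\{-\frac{y^{2}}{2Z_{m}+4y}\Big\}.
\end{equation}

(i) Let $E$ be the event $s\le K_{n}/n^{\alpha}\le s+m^{-\alpha/2}$. By stochastic monotonicity, the first probability is at most $\P^{0}(K_{m}\ge sm^{\alpha}+xm^{\alpha/2}\mid E)$. By \eqref{llt}, $\P^{0}(E)\ge cm^{-\alpha/2}$. With $\theta=0$ we have $Z_{n}\le sm^{\alpha}+2m^{\alpha/2}$ on $E$. So for $j=sm^{\alpha}+zm^{\alpha/2}$ with $z\ge x\ge4$, \eqref{freedman} gives
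\[
\P^{0}(E\mid K_{m}=j)\le2\exp\{-c\min(z^{2},m^{\alpha})\}.
\]
Sum against $\P^{0}(K_{m}=j)$, using \eqref{llt} for $j\le2sm^{\alpha}$. The result is at most $Cm^{-\alpha/2}e^{-cx^{2}}+2e^{-cm^{\alpha}}$. Dividing by $\P^{0}(E)$ proves the bound, with a smaller $c$ and $x_{0}$ large. The lower tail is treated in the same way, with the event $s-m^{-\alpha/2}\le K_{n}/n^{\alpha}\le s$, and with \eqref{llt} used for $j\ge sm^{\alpha}/2$.

(ii) Let $j=|\pi|$. For large $m$ we have $j<m$ and $j<k\le j+n-m$. For the urn started from $K_{m}=j$,
\begin{equation}\label{pmf}
\frac{\P^{\theta}(K_{n}=l)}{\P^{\theta}(K_{n}=l-1)}=\frac{\theta+\alpha(l-1)}{\kappa_{m,j}(n,l)}.
\end{equation}
By Lemma \ref{lem:ratio}, the numerator minus the denominator is nonincreasing in $l$, so $K_{n}$ is unimodal. Every mode of a unimodal integer law with standard deviation $\sigma$ lies within $6\sigma+1$ of the mean. Indeed, otherwise the integers within $2\sigma$ of the mean, which carry mass at least $3/4$, would have a disjoint translate towards the mode carrying at least as much.

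Put $\Lambda=(n/m)^{\alpha}\ge2^{\alpha}$ and take $\theta=\pm Bxm^{\alpha/2}$, with $B$ a large constant. This is allowed for large $m$, because $x\le m^{\alpha/4}$. By \eqref{freedman}, $\sigma=O(m^{\alpha/2}\Lambda)$. Moreover $a_{n}-1\ge c\Lambda$ and
\[
\E^{\theta}K_{n}-k=\frac{\theta}{\alpha}(a_{n}-1)+ja_{n}-k=\frac{\theta}{\alpha}(a_{n}-1)+O\big(xm^{\alpha/2}\Lambda+m^{\alpha-1}|\theta|\Lambda\big).
\]
For $B$ and then $m_{0}$ large, the modes therefore exceed $k$ when $\theta>0$ and are below $k$ when $\theta<0$. At $l=k$, the ratio \eqref{pmf} is thus at least $1$ in the first case and at most $1$ in the second. This says that $|\kappa_{m,j}(n,k)-\alpha(k-1)|\le Bxm^{\alpha/2}$.

(iii) The first claim follows from (i) with $k/n^{\alpha}$ and $x/2$ in place of $s$ and $x$, on a slightly larger interval $H$. By \eqref{bridge}, the ratio $\P_{k}(\Pi_{m}=\pi)/\P_{k'}(\Pi_{m}=\pi)$ is a factor free of $\pi$ times a product of $|k-k'|$ terms $\kappa_{m,|\pi|}(n,l)^{\pm1}$ with $l\in J$. By (ii), its maximum over $\cG$ is at most $\exp\{Cxm^{\alpha/2}n^{-\alpha}|k-k'|\}$ times its minimum. That minimum is at most $1/\P_{k'}(\Pi_{m}\in\cG)\le\exp\{2e^{-cx^{2}}\}$.
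\end{proof}

Letting the larger sample size tend to infinity, we can compare the law of $K_{n}$ with $\gamma$.

\begin{corollary}\label{cor}
Consider any Gibbs-type prior and a compact interval $H\subset(0,\infty)$. Put $r_{n}=n^{-\alpha/2}$. For large $n$, $s\in H$ and $x_{0}\le x\le n^{\alpha/4}$, each of the events
\begin{gather}
\{S<s,\ K_{n}/n^{\alpha}\ge s+xr_{n}\},\qquad\{S>s,\ K_{n}/n^{\alpha}\le s-xr_{n}\},\label{tails}\\
\{S\in H,\ |K_{n}/n^{\alpha}-S|>xr_{n}\}\label{tight}
\end{gather}
has probability at most $e^{-cx^{2}}$. Moreover, for each $A>0$ there is $c_{A}>0$ such that, for large $n$ and $k/n^{\alpha}\in H$,
\begin{equation}\label{local}
\P(K_{n}=k)\ge c_{A}\,r_{n}\,\gamma\big(B(k/n^{\alpha},Ar_{n})\big).
\end{equation}
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop:sub} to the sample sizes $n$ and $N\ge2n$, on a neighbourhood of $H$. Conditioning on $K_{N}$ gives the bounds for \eqref{tails} and \eqref{tight} with $K_{N}/N^{\alpha}$ in place of $S$. Fatou's lemma then gives them for $S$.

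For \eqref{local}, put $s=k/n^{\alpha}$, take a large fixed $x\ge2A$, and let $J=\{l:|l/N^{\alpha}-s|\le xr_{n}/2\}$. By \eqref{freedman} and Chebyshev's inequality, $\P^{0}(K_{N}\in J\mid K_{n}=k)\ge1/2$. By \eqref{llt}, $\P^{0}(K_{n}=k)\ge cr_{n}^{2}$ and $\P^{0}(K_{N}\in J)\le Cxr_{n}$. Hence $\P_{N,l}(K_{n}=k)\ge cr_{n}/x$ for some $l\in J$. Proposition \ref{prop:sub}(iii) extends this to all $l\in J$, with a smaller constant. So $\P(K_{n}=k)\ge c_{A}r_{n}\P(K_{N}\in J)$, and we let $N\to\infty$.
\end{proof}

\section{The mixing time under a general Gibbs-type prior}

The upper bound rests on the following weak Poincar\'e inequality. To compare the means of a function on two levels of $K_{n}$, we pass through every intermediate level, but only while conditioning on a large subsample. The subsample is then halved repeatedly. At each halving we need fewer intermediate levels, and we keep those where the function varies least. Levels of small prior probability therefore only enter at fine scales, where relaxation is fast.

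\begin{proposition}\label{prop:weak}
Let $z\ge2$ and $z>1+\alpha D$. For every $\delta>0$ there is $C$ such that, for large $n$ and all $f$ with values in $[0,1]$,
\[
\Var f\le Cn^{z}\cE_{n}(f)+\delta.
\]
\end{proposition}
\begin{proof}
By Proposition \ref{prop:basic}(iii) we may assume that $f$ is symmetric. It suffices to obtain the error $3\delta$ for small $\delta$. Write $\cE=\cE_{n}(f)$, $p_{k}=\P(K_{n}=k)$ and $u(k)=\E_{k}f$. Further conditioning reduces the mean conditional variance, so
\begin{equation}\label{energy}
\sum_{k}p_{k}e_{k}\le\cE.
\end{equation}
Proposition \ref{prop:poincare} with $m=1$ then gives
\begin{equation}\label{within}
\Var f\le Cn^{2}\cE+\Var u(K_{n}).
\end{equation}

Choose $d>\max\{D,1\}$ and $\eta\in(0,\alpha/4)$ with $1+(\alpha+4\eta)d<z$. Taking quantiles of $\gamma$ as endpoints, choose a bulk interval $H$ with $\gamma(H)\ge1-\delta$. Since $\Sigma_{H}$ is nonincreasing, $\Sigma_{H}(r)\le Cr^{-2d}$ for all $r\le1$. By \eqref{tight} there is $A$ such that, for large $n$, the window
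\[
W=\{k:\ \operatorname{dist}(k/n^{\alpha},H)\le Ar_{n}\}
\]
satisfies $\P(K_{n}\notin W)\le2\delta$.

\medskip\noindent\emph{Step 1: the mass of intervals.} Consider disjoint intervals $I\subset W$, each consisting of $\ell=\rho n^{\alpha}$ integers, where $\rho\le1$. Put $p(I)=\sum_{k\in I}p_{k}$ and $r=\max\{\rho/2,r_{n}\}$. Let $s_{I}$ be the point of $H$ nearest to the centre of $I/n^{\alpha}$. Each $s\in B(s_{I},r)$ is within $(A+2)r_{n}$ of some point of $I/n^{\alpha}$. It therefore belongs to $B(k/n^{\alpha},(A+4)r_{n})$ for at least $\min\{\ell,1/r_{n}\}$ values $k\in I$. By \eqref{local}, applied on a neighbourhood of $H$,
\[
p(I)\ge c\min\{\rho/r_{n},1\}\,\gamma(B(s_{I},r)).
\]
An interval of length $r$ contains at most $C\max\{r_{n}/\rho,1\}$ of the points $s_{I}$, counted with multiplicity. So they can be divided into that many families, each with spacing at least $r$. As $d\ge1$, it follows that
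\begin{equation}\label{mass}
\sum_{I}\frac1{p(I)}\le C\max\{r_{n}/\rho,1\}^{2}\,r^{-2d}\le C\rho^{-2d}.
\end{equation}
For $\ell=1$, the first inequality in \eqref{mass} gives
\begin{equation}\label{mass1}
n^{1-\alpha}\sum_{k\in W}\frac1{p_{k}}\le Cn^{1+\alpha d}\le Cn^{z}.
\end{equation}

\medskip\noindent\emph{Step 2: the scales.} Let $m_{*}$ be a large constant, to be fixed in Step 4. Put $m_{i}=\lfloor n/2^{i+1}\rfloor$ for $1\le i\le i_{*}$, where $i_{*}$ is the last index for which this is at least $m_{*}$, and put $m_{i_{*}+1}=1$. Let $\ell_{0}=1$, and for $1\le i\le i_{*}$ let $\ell_{i}$ be the largest power of $2$ not exceeding $n^{\alpha}m_{i}^{-\alpha/2-2\eta}$.

Let $k,k'\in W$ with $|k-k'|\le2\ell_{i}$. Apply Proposition \ref{prop:sub}(iii) with $m=m_{i}$, $s=k/n^{\alpha}$ and $x=m_{i}^{\eta}$. For every function $g$ of $\Pi_{m_{i}}$ with values in $[0,1]$, it gives
\begin{equation}\label{change}
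\E_{k}g\le(1+\eps_{i})\E_{k'}g+\zeta_{i},\qquad\eps_{i}=Cm_{i}^{-\eta}\le1,\quad\zeta_{i}=\exp\{-cm_{i}^{2\eta}\}.
\end{equation}
The constants here do not depend on $m_{*}$. Define
\[
U_{m}^{k}=\E_{k}[f\mid\Pi_{m}],\qquad\Delta_{m}(k,k')=\E_{k}\big|U_{m}^{k}-U_{m}^{k'}\big|,
\]
where $U_{m}^{k}$ is a function of $\Pi_{m}$, set to $0$ at values of zero $\P_{k}$-probability. Note that $\Delta_{1}(k,k')=|u(k)-u(k')|$.

\medskip\noindent\emph{Step 3: adjacent levels.} We show that
\begin{equation}\label{adjacent}
\sum_{k:\,k,k+1\in W}\Delta_{m_{1}}(k,k+1)\le C(n^{z}\cE)^{1/2}+Cm_{1}\zeta_{1}.
\end{equation}
Fix such a $k$. Let $m=m_{1}$, and let $\cG$ correspond to $s=k/n^{\alpha}$ and $x=m^{\eta}$. Condition on $\Pi_{m}=\pi\in\cG$, and write $\kappa=\kappa_{m,|\pi|}$. The probability that $n$ is a singleton of $\Pi_{n}$, given also $K_{n}=l$, is
\[
q(n,l)=\frac{\kappa(n-1,l)}{n-1-\alpha l+\kappa(n-1,l)}.
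\]
This is nondecreasing in $l$ by Lemma \ref{lem:ratio}. Take $l\in\{k,k+1\}$ and write $q=q(n,l)$. Proposition \ref{prop:sub}(ii) gives
\begin{equation}\label{q}
cn^{\alpha-1}\le q\le1/2.
\end{equation}

Given $K_{n}=l$, let $N$ count the singletons of $\Pi_{n}$ among the exchangeable individuals $m+1,\ldots,n$. If $n$ is a singleton, then $n-1$ is one with probability $q'=q(n-1,l-1)$. If not, then $n-1$ is one with probability
\[
q(n-1,l)\Big(1-\frac{1-\alpha}{n-1-\alpha l}\Big)\ge q'\,\frac{n-2}{n-1}.
\]
Since $q$ is an average of these two probabilities, $q'\le q(n-1)/(n-2)$. Consequently
\[
\Var N\le(n-m)q+\frac{(n-m)^{2}q^{2}}{n-2}\le2(n-m)q.
\]
By the symmetry of $f$, conditioning on $n$ being a singleton changes the mean of $f$ by $\Cov(f,N)/\{(n-m)q\}$. Conditioning on the complement changes it by $-\Cov(f,N)/\{(n-m)(1-q)\}$. By \eqref{q}, both changes are bounded in absolute value by
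\begin{equation}\label{shift}
Cn^{-\alpha/2}\Var_{l}(f\mid\Pi_{m}=\pi)^{1/2}.
\end{equation}

For a partition $\sigma$ of $[n-1]$ put
\[
h(\sigma)=\E[f\mid\Pi_{n-1}=\sigma,\,K_{n}=|\sigma|+1]-\E[f\mid\Pi_{n-1}=\sigma,\,K_{n}=|\sigma|],
\]
and let $y_{k}=\E[h(\Pi_{n-1})^{2}\mid K_{n-1}=k]$. Condition $n$ to be a singleton on level $k+1$, and not to be one on level $k$. In both cases $K_{n-1}=k$. Thus on $\cG$, up to two errors of the form \eqref{shift}, $U_{m}^{k+1}-U_{m}^{k}$ equals $\E[h(\Pi_{n-1})\mid\Pi_{m},K_{n-1}=k]$.

For $\pi\in\cG$, the probability $\P_{k}(\Pi_{m}=\pi)$ is at most $2\P(\Pi_{m}=\pi\mid K_{n-1}=k)$, by \eqref{q}. It is also at most $2\P_{k+1}(\Pi_{m}=\pi)$, by Proposition \ref{prop:sub}(iii). Averaging and using Proposition \ref{prop:poincare}, we get
\begin{equation}\label{onestep}
\Delta_{m}(k,k+1)\le2\sqrt{y_{k}}+Cn^{(1-\alpha)/2}\big(\sqrt{e_{k}}+\sqrt{e_{k+1}}\big)+\zeta_{1}.
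\end{equation}

It remains to control $y_{k}$. On $\{K_{n-1}=k\}$ we have $\Var(f\mid\Pi_{n-1})\ge g_{0}(1-g_{0})h^{2}$, where $g_{0}=g_{0}(n-1,k)$ refers to the given prior. By \eqref{q}, and because $\cG$ has probability at least $1/2$ on both levels,
\begin{align*}
\P(K_{n-1}=k)\,g_{0}(1-g_{0})&\ge\tfrac12\min_{l\in\{k,k+1\}}\P(K_{n-1}=k,K_{n}=l)\\
&\ge cn^{\alpha-1}\min\{p_{k},p_{k+1}\}.
\end{align*}
Hence $\sum_{k}\min\{p_{k},p_{k+1}\}y_{k}\le Cn^{1-\alpha}\cE$, the sum being over $k,k+1\in W$. Now sum \eqref{onestep} and apply Cauchy--Schwarz with \eqref{energy} and \eqref{mass1}. Since $|W|\le Cm_{1}$, this proves \eqref{adjacent}.

\medskip\noindent\emph{Step 4: distant levels.} Fix $k_{0}<k_{1}$ in $W$. For $0\le i\le i_{*}$, consider the dyadic intervals $I=\{v\ell_{i},\ldots,(v+1)\ell_{i}-1\}$ contained in $[k_{0},k_{1}]$. Let $\cA_{i}$ consist of $k_{0}$, $k_{1}$ and the leftmost minimiser of $k\mapsto e_{k}$ in each such interval. Then $\cA_{0}$ contains every integer of $[k_{0},k_{1}]$. For $i\ge1$ we have $\cA_{i}\subset\cA_{i-1}$ and $|\cA_{i-1}|\le Cm_{i}$, and consecutive points of $\cA_{i}$ are at distance at most $2\ell_{i}$.

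A minimum is at most a weighted average. So Cauchy--Schwarz, \eqref{energy} and \eqref{mass} give, for $i\ge1$,
\begin{equation}\label{anchors}
\begin{split}
\sum_{k\in\cA_{i}}\sqrt{e_{k}}&\le\sqrt{e_{k_{0}}}+\sqrt{e_{k_{1}}}+\sum_{I}\Big(\frac{1}{p(I)}\sum_{k\in I}p_{k}e_{k}\Big)^{1/2}\\
&\le\sqrt{e_{k_{0}}}+\sqrt{e_{k_{1}}}+C\big(m_{i}^{(\alpha+4\eta)d}\cE\big)^{1/2}.
\end{split}
\end{equation}

Let $L_{i}$ be the sum of $\Delta_{m_{i+1}}(k,k')$ over consecutive points $k<k'$ of $\cA_{i}$. Then $L_{0}$ is bounded by \eqref{adjacent}, and $|u(k_{0})-u(k_{1})|\le L_{i_{*}}$. For $i\ge1$ and such a pair, let $k=l_{0}<\cdots<l_{b}=k'$ be the points of $\cA_{i-1}$ in $[k,k']$. With $m=m_{i}$ and $m'=m_{i+1}$,
\[
|U_{m'}^{k}-U_{m'}^{k'}|\le|U_{m'}^{k}-U_{m}^{k}|+\sum_{a=1}^{b}|U_{m}^{l_{a-1}}-U_{m}^{l_{a}}|+|U_{m}^{k'}-U_{m'}^{k'}|.
\]
Each term is a function of $\Pi_{m}$ with values in $[0,1]$. Take expectations under $\P_{k}$. Use \eqref{change} to replace $\P_{k}$ by $\P_{l_{a-1}}$ in the $a$th summand, and by $\P_{k'}$ in the last term. The first and last terms are then martingale increments, which Proposition \ref{prop:poincare} controls. Summing over the pairs,
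\[
L_{i}\le(1+\eps_{i})L_{i-1}+\frac{Cn}{\sqrt{m_{i+1}}}\sum_{k\in\cA_{i}}\sqrt{e_{k}}+Cm_{i}\zeta_{i}.
\]

We iterate this inequality. The product $\prod(1+\eps_{i})$ and all constants so far are bounded independently of $m_{*}$. We can therefore fix $m_{*}$ so large that the terms $m_{i}\zeta_{i}$, including that in \eqref{adjacent}, contribute at most $\delta$ in total. With $m_{*}$ fixed, $m_{i+1}\ge cm_{i}$ for all $i\le i_{*}$. Put $\eta'=z-1-(\alpha+4\eta)d>0$. Since $z\ge2$,
\[
n^{2}m_{i}^{(\alpha+4\eta)d-1}=n^{2}m_{i}^{z-2-\eta'}\le n^{z}m_{i}^{-\eta'}.
\]
The contributions of \eqref{anchors} thus form convergent geometric series, and
\[
|u(k_{0})-u(k_{1})|\le C(n^{z}\cE)^{1/2}+Cn\big(\sqrt{e_{k_{0}}}+\sqrt{e_{k_{1}}}\big)+\delta.
\]
Square this, and use \eqref{energy} and $0\le u\le1$ to obtain
\[
\Var u(K_{n})=\frac12\sum_{k_{0},k_{1}}p_{k_{0}}p_{k_{1}}\{u(k_{0})-u(k_{1})\}^{2}\le Cn^{z}\cE+\delta^{2}+\P(K_{n}\notin W).
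\]
With \eqref{within}, this completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any Gibbs-type prior with $\alpha\in(0,1)$, and let $D$ be the dimension \eqref{dim} of the law of its $\alpha$-diversity. Then
\[
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\frac{\log T_{n}(\eps)}{\log n}=\max\{2,\,1+\alpha D\}.
\]
If $D<1/\alpha$, then for each sufficiently small $\eps$ there are $c,C>0$ such that $cn^{2}\le T_{n}(\eps)\le Cn^{2}$ for all large $n$.
\end{theorem}
\begin{proof}
The upper bounds follow from Propositions \ref{prop:weak} and \ref{prop:basic}(i), where we may take $z=2$ if $D<1/\alpha$. The lower bound $cn^{2}$ is Proposition \ref{prop:basic}(iv). It remains to show that the exponent is at least $1+\alpha d$ whenever $0<d<D$.

There is a bulk interval $H=[s_{-},s_{+}]$ such that, for arbitrarily small $r$, some points $s_{i}\in H$ with spacing at least $r$ satisfy $\sum1/\gamma(B_{i})\ge r^{-2d}$, where $B_{i}=B(s_{i},r)$. Let $c_{0}=\min\{\gamma(0,s_{-}],\gamma[s_{+},\infty)\}$, and discard the points with $\gamma(B_{i})>c_{0}/2$. No point of the line lies in more than two balls, so this reduces the sum by at most $8/c_{0}^{2}$. Relabel the remaining points in increasing order, and put
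\[
v_{i}=\gamma(B_{i})+r^{2d},\qquad R=\sum_{i}1/v_{i}.
\]
For small $r$ we have $R\ge r^{-2d}/4$, as one sees by distinguishing whether or not some $\gamma(B_{i})\le r^{2d}$.

Fix $\eta\in(0,\alpha/4)$ and take $n$ with $r/2\le n^{-\alpha/2+\eta}\le r$. Let $G$ increase from $0$ to $1$, rising linearly by $1/(Rv_{i})$ on $[s_{i}-r/4,s_{i}+r/4]$ and remaining constant elsewhere. Put $f=G(K_{n}/n^{\alpha})$. We apply \eqref{tails} at $s=s_{i}\pm3r/4$, with $x=n^{\eta}/4$.

The event $\{S\le s_{-},\,S\notin B_{1}\}$ has probability at least $c_{0}/2$, and on it $S\le s_{1}-r$. Hence $\P(f=0)\ge c_{0}/4$ for small $r$. In the same way $\P(f=1)\ge c_{0}/4$, and so $\Var f\ge c_{0}^{2}/16$. Also, for small $r$,
\[
\P(|K_{n}/n^{\alpha}-s_{i}|\le r/2)\le\gamma(B_{i})+2e^{-cn^{2\eta}}\le v_{i}.
\]
Given $K_{n}$, individual $n$ is a singleton with probability at most $K_{n}/n$. Therefore
\begin{align*}
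\cE_{n}(f)&\le\E\{G(K_{n}/n^{\alpha})-G(K_{n-1}/n^{\alpha})\}^{2}\\
&\le Cn^{\alpha-1}\sum_{i}\frac{v_{i}}{(Rv_{i}rn^{\alpha})^{2}}=\frac{C}{n^{1+\alpha}r^{2}R}\le\frac{Cr^{2d}}{n}.
\end{align*}
For $\eps\le c_{0}^{2}/32$, Proposition \ref{prop:basic}(ii) gives $T_{n}(\eps)\ge cn^{1+(\alpha-2\eta)d}$ for arbitrarily large $n$. Let $\eta\downarrow0$.
\end{proof}

If $\Sigma_{H}(r)>r^{-2d}$ for all small $r$, the last argument applies to all large $n$. This is the case in the examples below in which $D>1/\alpha$.

A law $\gamma$ with a density bounded below on compact subsets of $(0,\infty)$ has $D=1$, and a point mass has $D=0$. The mixing time is therefore of order $n^{2}$ for Pitman--Yor and generalised gamma priors, for all their mixtures with fixed $\alpha$, and for the extreme Gibbs-type priors with deterministic diversity. At the other end, a gap in the support of $\gamma$ gives $D=\infty$, and the mixing time grows faster than every power of $n$.

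To see the transition, let the density of $\gamma$ be comparable to $|s-s_{0}|^{p}$ on compact sets, where $s_{0},p>0$. Then $D=\max\{1,(p+1)/2\}$, and for small $\eps$,
\[
T_{n}(\eps)\asymp n^{2}\quad\text{if }p<\frac2\alpha-1,\qquad T_{n}(\eps)=n^{1+\alpha(p+1)/2+o(1)}\quad\text{if }p\ge\frac2\alpha-1.
\]
So every exponent in $[2,\infty]$ occurs. The range $1\le p<2/\alpha-1$ shows how much a one-dimensional limit would miss. A diffusion reversible for $\gamma$, with a continuous positive diffusion coefficient, then never reaches $s_{0}$, since its scale function diverges there. The population nevertheless passes $s_{0}$ with no change in the order of its mixing time.

\section{Uniform bounds for generalised gamma populations}

The normalised generalised gamma prior with parameter $\beta>0$ has weights (Pitman, 2003; Lijoi et al., 2007)
\begin{equation}\label{ngg}
V_{n,k}=\frac{(\alpha\beta)^{k}}{\Gamma(n)}\int_{0}^{\infty}u^{n-1}(1+u)^{\alpha k-n}e^{\beta-\beta(1+u)^{\alpha}}\,\mathrm{d}u.
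\end{equation}
Thus $ng_{1}(n,k)$ is the mean of $u/(1+u)$ under the density proportional to the integrand. These densities have increasing likelihood ratio in $k$, so
\begin{equation}\label{nggmono}
g_{1}(n,1)\le g_{1}(n,2)\le\cdots\le g_{1}(n,n)\le1/n.
\end{equation}
This allows us to remove the warm start for the population of Ruggiero and Sordello (2018), and to include the types as well as the partition.

\begin{theorem}\label{thm:ngg}
Consider the prior \eqref{ngg}. There is $c_{*}=c_{*}(\alpha,\beta)\in(0,1/2]$ such that, for all $n\ge2$,
\[
\tau_{n}\le\frac{n(n-1)}2,\qquad|\tau_{n}-c_{*}n^{2}|\le n.
\]
There are also $c,C>0$, depending on $\alpha$ and $\beta$, such that for $t\ge Cn^{2}$,
\begin{equation}\label{uniform}
\max_{\pi,\pi'}\Big|\frac{Q^{t}(\pi,\pi')}{\mu_{n}(\pi')}-1\Big|\le Ce^{-2t/n^{2}}.
\end{equation}
From every initial vector of types, the law of the population after $t$ steps is within $Ce^{-ct/n^{2}}$ of the stationary law in total variation.
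\end{theorem}
\begin{proof}
We begin with the recursion of Alev and Lau (2020), applied to the Rayleigh quotients of a fixed function. For $A\subset[n]$ put $f_{A}=\E[f\mid\Pi_{A}]$. Let $v_{m}$ be the average of $\|f_{A}\|^{2}$ over $|A|=m$, and let $R_{m}=1-v_{m-1}/v_{m}$ when $v_{m}>0$. In particular $R_{n}=\cE_{n}(f)/\|f\|^{2}$.

Let $2\le m<n$ and $|A|=m-1$, and take distinct $i,j\notin A$. The operator in the proof of Lemma \ref{lem:two} is now nonnegative definite, because the two draws are independent and identically distributed given $P$ and the conditioning sample. By \eqref{nggmono}, its norm on centred functions, given $\Pi_{A}$, is at most $1/m$. Hence
\[
\langle f_{A\cup\{i\}},f_{A\cup\{j\}}\rangle\le\|f_{A}\|^{2}+\frac{\|f_{A\cup\{i\}}-f_{A}\|^{2}+\|f_{A\cup\{j\}}-f_{A}\|^{2}}{2m}.
\]
The right side has average $v_{m}\{1-R_{m}(m-1)/m\}$. For $|B|=m+1$, let $h_{B}$ be the average of $f_{B\setminus\{i\}}$ over $i\in B$. Expanding the square shows that the average of $\|h_{B}\|^{2}$ is at most $v_{m}\{1-R_{m}(m-1)/(m+1)\}$. The average of $\langle f_{B},h_{B}\rangle$ is $v_{m}$. So Cauchy--Schwarz gives $v_{m}/v_{m+1}\le1-R_{m}(m-1)/(m+1)$, that is,
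\begin{equation}\label{rayleigh}
m(m-1)R_{m}\le(m+1)mR_{m+1}.
\end{equation}

Let $n\ge3$ and let $f\ne0$ be centred. Either $v_{n-1}=0$ and $R_{n}=1$, or $R_{n-1}\ge1/\tau_{n-1}$. In view of \eqref{rayleigh}, $\tau_{n}/\{n(n-1)\}$ is therefore nonincreasing. It equals $1/2$ at $n=2$, and its limit $c_{*}$ is positive by Proposition \ref{prop:basic}(iv). In particular $\tau_{n}\ge c_{*}n(n-1)\ge c_{*}n^{2}-n$.

For the opposite bound, take $g$ with $\Var g=1$ and $\cE_{n}(g)=1/\tau_{n}$. For $N>n$, let $f$ be the average of $g$ over all ordered subsamples of size $n$ from $[N]$. By Proposition \ref{prop:basic}(iii), $\Var f\ge\Var\E[g\mid P]\ge1-n/\tau_{n}$. Individual $N$ occupies a given position in a fraction $1/N$ of the subsamples. Replacing each term that involves $N$ by its conditional expectation given the partition of the rest of its subsample yields a function of $\Pi_{N-1}$. Thus
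\[
\cE_{N}(f)\le\Big(\frac1N\sum_{i=1}^{n}\big\|g-g_{[n]\setminus\{i\}}\big\|\Big)^{2}\le\frac{n^{2}}{N^{2}\tau_{n}}.
\]
It follows that $\tau_{N}/N^{2}\ge(\tau_{n}-n)/n^{2}$. Letting $N\to\infty$ gives $\tau_{n}\le c_{*}n^{2}+n$.

Next we derive from \eqref{rayleigh} an inequality of Nash type, to be used as in Diaconis and Saloff-Coste (1996). Let $f$ be a probability density with respect to $\mu_{n}$, and put
\[
\Lambda=n(n-1)R_{n},\qquad m=\min\big\{n,\,1+\lfloor\sqrt{2\Lambda}\rfloor\big\}.
\]
For $m<i\le n$, \eqref{rayleigh} gives $R_{i}\le\Lambda/\{i(i-1)\}\le1/2$. These terms sum to at most $m/2$, so
\[
\|f\|^{2}=v_{m}\prod_{i=m+1}^{n}(1-R_{i})^{-1}\le v_{m}e^{m}.
\]
Each $f_{A}$ is a probability density, whence $v_{m}\le1/\min_{\pi}\mu_{m}(\pi)$. Restricting the integral in \eqref{ngg} to $[1,2]$ shows that this is at most $\exp\{Cm\log(m+1)\}$. Therefore
\begin{equation}\label{nash}
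\log\|f\|^{2}\le C(1+\Lambda)^{2/3}.
\end{equation}

Let $f_{t}$ be the density after $t$ steps from any initial partition, and put $L_{t}=\log\|f_{t}\|^{2}$. Then $L_{t}$ is nonincreasing and $L_{0}\le Cn\log(n+1)$. Since $\|Qf\|^{2}\le\langle f,Qf\rangle=(1-R_{n})\|f\|^{2}$, \eqref{nash} implies that
\[
L_{t+1}\le L_{t}-cL_{t}^{3/2}/n^{2}
\]
while $L_{t}$ exceeds a constant $L_{*}\ge1$. Above $L_{*}$, the time spent in $[2^{i},2^{i+1})$ is at most $Cn^{2}2^{-i/2}+1$, and only $O(\log n)$ such ranges occur. Hence $L_{t_{0}}\le L_{*}$ for some $t_{0}\le Cn^{2}$ that does not depend on the initial partition. By reversibility, for $t\ge2t_{0}$ the left side of \eqref{uniform} is at most $e^{L_{*}}(1-1/\tau_{n})^{t-2t_{0}}$. As $\tau_{n}\le n^{2}/2$, this proves \eqref{uniform}.

Finally, let $b$ count the individuals that carry one of the initial types, and let $b'$ be this count after the deletion in a step. Then $\E b'=b(n-1)/n$, and $\P(b'\ge1)\ge(n-1)/n$ if $b\ge1$. By \eqref{nggmono}, the replacement carries an initial type with probability at most $(b'-\alpha\mathbf 1\{b'\ge1\})/(n-1)$. So $b$ has drift at most $-\alpha/n$ until it vanishes. From any state, the initial types therefore disappear in mean time at most $n^{2}/\alpha$. By the Markov property, they survive $t$ steps with probability at most $Ce^{-ct/n^{2}}$.

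Couple the population with a copy that makes the same moves, but whose initial groups receive independent types from $P_{0}$. The two agree once the initial types have disappeared. In the copy, the types given the partition are always independent with law $P_{0}$. Its distance from stationarity is thus that of the partition, which \eqref{uniform} bounds.
\end{proof}

The relaxation time and the worst-case mixing time of a generalised gamma population thus have the same order, and there is no cutoff. For a general Gibbs-type prior, Theorem \ref{thm:main} concerns warm starts only, and when $D\ge1/\alpha$ it identifies the exponent but not the subpolynomial factors. Both theorems describe the dynamics under the prior; they make no claim about the sampler in the presence of a likelihood.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alev, V.L. and Lau, L.C. (2020). Improved analysis of higher order random walks and applications. \emph{Proc. 52nd ACM Symp. Theory of Computing}, 1198--1211.

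De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Pr\"unster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? \emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{37}, 212--229.

Diaconis, P. and Saloff-Coste, L. (1996). Nash inequalities for finite Markov chains. \emph{J. Theoret. Probab.} \textbf{9}, 459--510.

Feng, S., Sun, W., Wang, F.-Y. and Xu, F. (2011). Functional inequalities for the two-parameter extension of the infinitely-many-neutral-alleles diffusion. \emph{J. Funct. Anal.} \textbf{260}, 399--413.

Forman, N., Pal, S., Rizzolo, D. and Winkel, M. (2023). Ranked masses in two-parameter Fleming--Viot diffusions. \emph{Trans. Amer. Math. Soc.} \textbf{376}. arXiv:2101.09307.

Forman, N., Rizzolo, D., Shi, Q. and Winkel, M. (2022). A two-parameter family of measure-valued diffusions with Poisson--Dirichlet stationary distributions. \emph{Ann. Appl. Probab.} \textbf{32}. arXiv:2007.05250.

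Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} \textbf{3}, 100--118.

Fulman, J. (2009). Commutation relations and Markov chains. \emph{Probab. Theory Related Fields} \textbf{144}, 99--136.

Gnedenko, B.V. and Kolmogorov, A.N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} \textbf{138}, 5674--5685.

Goldschmidt, C., Martin, J.B. and Span\`o, D. (2008). Fragmenting random permutations. \emph{Electron. Commun. Probab.} \textbf{13}, 461--474.

Jerrum, M., Son, J.-B., Tetali, P. and Vigoda, E. (2004). Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains. \emph{Ann. Appl. Probab.} \textbf{14}, 1741--1765.

Kaufman, T. and Oppenheim, I. (2020). High order random walks: beyond spectral gap. \emph{Combinatorica} \textbf{40}, 245--281.

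Khare, K. and Zhou, H. (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. \emph{Ann. Appl. Probab.} \textbf{19}, 737--777.

Lijoi, A., Mena, R.H. and Pr\"unster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. \emph{J. R. Stat. Soc. Ser. B} \textbf{69}, 715--740.

Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} \textbf{4}, 359--412.

Lu, S.L. and Yau, H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} \textbf{156}, 399--433.

Olsen, L. (1995). A multifractal formalism. \emph{Adv. Math.} \textbf{116}, 82--196.

Petrov, L. (2009). Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. \emph{Funct. Anal. Appl.} \textbf{43}, 279--296.

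Pitman, J. (2003). Poisson--Kingman partitions. \emph{IMS Lecture Notes Monogr. Ser.} \textbf{40}, 1--34.

R\"ockner, M. and Wang, F.-Y. (2001). Weak Poincar\'e inequalities and $L^{2}$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} \textbf{185}, 564--603.

Ruggiero, M. (2014). Species dynamics in the two-parameter Poisson--Dirichlet diffusion model. \emph{J. Appl. Probab.} \textbf{51}, 174--190.

Ruggiero, M. and Sordello, M. (2018). Clustering dynamics in a class of normalised generalised gamma dependent priors. \emph{Ann. Inst. Statist. Math.} \textbf{70}, 83--98. arXiv:1608.00733.

Ruggiero, M. and Walker, S.G. (2009). Countable representation for infinite dimensional diffusions derived from the two-parameter Poisson--Dirichlet process. \emph{Electron. Commun. Probab.} \textbf{14}, 501--517.

Ruggiero, M., Walker, S.G. and Favaro, S. (2013). Alpha-diversity processes and normalized inverse-Gaussian diffusions. \emph{Ann. Appl. Probab.} \textbf{23}, 386--425.

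Steele, J.M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} \textbf{14}, 753--758.

\endgroup
\end{document}
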